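# A short convergence proof for proximal Newton-type methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the composite problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x),$$

where $g$ is convex and $C^2$ with Lipschitz gradient, $h$ is closed, proper and convex, and a minimizer exists. We give a short proof of the theorem of Lee, Sun and Saunders on proximal quasi-Newton methods with exact subproblem solves and backtracking. If the Hessian approximations are uniformly positive definite and satisfy the Dennis–Moré criterion at $x^\star$, and $x^\star$ is the unique minimizer or a cluster point of the iterates, then the iterates converge to $x^\star$ Q-superlinearly. The proof compares consecutive search directions. It needs neither strong convexity nor a Lipschitz Hessian. With those two assumptions, it also gives the quadratic rate of the proximal Newton method.

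## 1 Introduction

Regularized estimation problems such as the lasso and sparse logistic regression have the *composite form*

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=g(x)+h(x), \tag{1}$$

with a smooth convex loss $g$ and a convex penalty $h$. A proximal Newton-type method replaces $g$ by a quadratic model with Hessian $H_k$, minimizes the model plus $h$, and searches along the resulting direction.

The main theorem of Lee, Sun and Saunders [9, Theorem 3.8] states that the iterates converge Q-superlinearly to $x^\star$ if $g$ is $C^2$, $mI\preceq H_k\preceq MI$ with $m>0$, and the Dennis–Moré criterion holds. The section containing it also assumes that, near $x^\star$, $g$ is strongly convex and has a Lipschitz Hessian. In particular, $x^\star$ is the only minimizer.

Theorem 3.4 below contains this result, including convergence from every starting point and eventual acceptance of the unit step. The proof follows one number $\theta_k$, the relative error of the model gradient along the search direction. When $\theta_k$ is small, the unit step is accepted and the next direction is at most $\theta_k$ times as long as the current one. The Dennis–Moré criterion makes $\theta_k$ tend to zero, and a geometric series finishes the proof.

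We also recover the quadratic rate of [9, Theorem 3.5], in the usual sense of a bounded error quotient. The global convergence statement [9, Theorem 3.2] is false as printed, so we prove a corrected version that suffices for both rates. Section 4 explains these two points.

### 1.1 First-order arguments

Global convergence of descent methods for (1) goes back to Fukushima and Mine [6] and was developed by Tseng and Yun [14], among others. One bounds the step lengths from below and sums the decreases in $f$. Our inequality (7) and Theorem 3.1 are this standard argument, written out in full.

### 1.2 Newton-type arguments

There are two established routes to the superlinear rate. The first, taken in [9] and its journal version [10], proves quadratic convergence for the exact Hessian. It then bounds the distance between the Newton and quasi-Newton directions by a perturbation lemma for scaled proximal mappings. Each method has its own unit step lemma.

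The second route, the shortest earlier one we know, uses Dontchev's extension [5] of the Dennis–Moré theorem [2] to generalized equations; see also Cibulka, Dontchev and Kruger [1, Theorem 6.3]. It converts a small residual into a small distance to $x^\star$ by strong metric subregularity. This is a local result about unit steps. To obtain the theorem of [9] from it, one must also prove global convergence, verify subregularity, and prove a unit step lemma like that of [3].

Our proof has no auxiliary Newton step, no perturbation lemma, and no bound on the distance to $x^\star$ through regularity of $\partial f$. It also has no separate unit step argument, because the inequality needed for global convergence already decides when $t=1$ is accepted.

The ingredients have precedents. Comparing consecutive Newton corrections is the idea of the Newton–Mysovskikh theorem [11]. Tran-Dinh, Kyrillidis and Cevher [13] use it for the exact proximal Newton method with self-concordant $g$. Doikov and Nesterov [4] carry the subgradient supplied by one subproblem into the next iteration, for uniformly convex objectives. The passage between step lengths and errors in Lemma 3.2 is classical [2, 12]. Our contribution is to combine these ideas so that one condition gives both the unit step and the contraction.

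Other work extends the method in different directions. Kanzow and Lechner [7] allow nonconvex $g$ and inexact solves, and Zhong et al. [15] use a restricted form of strong convexity. C.-p. Lee and Wright [8] show that the Dennis–Moré criterion can fail to give a superlinear rate on degenerate problems. Their framework has vanishing damping and does not impose the bound $H_k\succeq mI$, which we retain from [9].

## 2 Proximal Newton-type methods

Throughout, we make the following assumptions from [9]:

- $g:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla g$ is Lipschitz with constant $L_1$.
- $h$ is closed, proper and convex (we allow the value $+\infty$), and $f$ attains its minimum $f^\star$.
- The matrices $H_k$ are symmetric, and $H_k\succeq mI$ for some $m>0$.

Besides first-order optimality conditions, we use two elementary facts: the subdifferential $\partial h$ is monotone, and its graph is closed.

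### 2.1 The iteration

When discussing one iteration, we omit the index $k$ and mark the next iteration by a superscript $+$. The search direction at $x$ is

$$d:=\arg\min_p\ \nabla g(x)^Tp+\tfrac12p^THp+h(x+p). \tag{2}$$

Its optimality condition is

$$v:=-\nabla g(x)-Hd\in\partial h(x+d). \tag{3}$$

Given $\alpha\in(0,\frac12)$, the line search accepts a step length $t$ when

$$f(x+td)\le f(x)+\alpha t\Delta,\qquad \Delta:=\nabla g(x)^Td+h(x+d)-h(x). \tag{4}$$

---

**Algorithm 1** Proximal Newton-type method with backtracking

Given $x_0\in\operatorname{dom}f$ and $\beta\in(0,1)$, for $k=0,1,\dots$:

1. Choose $H_k$ and compute $d_k$ from (2). Stop if $d_k=0$.
2. Let $t_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (4).
3. Set $x_{k+1}=x_k+t_kd_k$.

---

If $d_k=0$, then (3) shows that $x_k$ is a minimizer. We therefore consider only runs with $d_k\ne0$ for all $k$.

### 2.2 The model error

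Along the search direction, the gradients of $g$ and its model differ by

$$r(s):=\nabla g(x+sd)-\nabla g(x)-sHd.$$

**Definition 2.1** (Model error). *The model error $\theta$ is the least number such that*

$$\|r(s)\|\le\theta\,m\,s\,\|d\|\qquad\text{for }0\le s\le1. \tag{5}$$

Since $\nabla g$ is Lipschitz, $m\theta\le L_1+\|Hd\|/\|d\|$. If $g$ is $C^2$, we also have

$$r(s)=\int_0^s\big(\nabla^2g(x+ud)-H\big)d\;\mathrm du. \tag{6}$$

**Lemma 2.2** (One iteration).

*(i) Every $t\in(0,1]$ with $t(1+\theta)\le2(1-\alpha)$ satisfies (4).*

*(ii) If $\theta\le1-2\alpha$, then the unit step is taken and $\|d^+\|\le\theta\|d\|$.*

*Proof.* (i) By (3), $h(x+d)-h(x)\le v^Td$, so

$$\Delta\le-d^THd\le-m\|d\|^2. \tag{7}$$

Using the convexity of $h$, then (5), then (7), we get

$$
\begin{aligned}
f(x+td)-f(x)&\le t\Delta+\int_0^t\big(sHd+r(s)\big)^Td\;\mathrm ds\\
&\le t\Delta+\tfrac12t^2(1+\theta)\,d^THd\\
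&\le\big(1-\tfrac12t(1+\theta)\big)\,t\Delta\ \le\ \alpha t\Delta.
\end{aligned}
$$

(ii) Part (i) applies to $t=1$, so $x^+=x+d$. Now (3) gives $v\in\partial h(x^+)$ and $v^+\in\partial h(x^++d^+)$. By monotonicity,

$$0\le(v^+-v)^Td^+=-\big(r(1)+H^+d^+\big)^Td^+\le\theta m\|d\|\|d^+\|-m\|d^+\|^2.\qquad\square$$

In particular, the line search terminates and $f(x_k)$ decreases strictly. Hence no iterate is a minimizer.

## 3 Convergence analysis

### 3.1 Global convergence

For global convergence, the model errors need only be bounded.

**Theorem 3.1** (Global convergence). *Suppose $\|H_kd_k\|\le M\|d_k\|$ for some $M$ and all $k$. Then $d_k\to0$, and every cluster point of $\{x_k\}$ minimizes $f$. If $f$ has only one minimizer $x^\star$, then $x_k\to x^\star$.*

*Proof.* We have $\theta_k\le(L_1+M)/m$. Lemma 2.2(i) gives $t_k\ge\min\{1,\,2\beta(1-\alpha)/(1+\theta_k)\}$, so $t_k\ge\tau$ for some $\tau>0$. Summing (4) and using (7),

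$$m\sum_k\|d_k\|^2\le\sum_k|\Delta_k|\le\frac{f(x_0)-f^\star}{\alpha\tau}. \tag{8}$$

Thus $d_k\to0$ and $H_kd_k\to0$. If a subsequence of $\{x_k\}$ tends to $\bar x$, taking limits in (3) gives $-\nabla g(\bar x)\in\partial h(\bar x)$, so $\bar x$ is a minimizer.

Suppose $x^\star$ is the only minimizer. By lower semicontinuity, $f\ge f^\star+c$ on the unit sphere about $x^\star$ for some $c>0$. By convexity, $f(x)\ge f^\star+c\|x-x^\star\|$ outside that sphere. So $\{x_k\}$ is bounded, and it converges to its only cluster point $x^\star$. $\square$

### 3.2 Convergence rate

We first show that vanishing model errors bound the rate. We then estimate these errors for the Newton and quasi-Newton choices of $H_k$.

**Lemma 3.2** (From directions to errors). *Suppose $x_k$ tends to a minimizer $x^\star$ and $\theta_k\to0$. Let $e_k:=\|x_k-x^\star\|$. Then $t_k=1$ for large $k$, and*

$$\frac{e_k}{\|d_k\|}\to1,\qquad\frac{e_{k+1}}{e_k}\le(1+o(1))\,\theta_k.$$

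*Proof.* For large $k$, Lemma 2.2(ii) gives $t_k=1$ and $\|d_{k+1}\|\le\theta_k\|d_k\|\le\frac12\|d_k\|$. Therefore

$$\big|e_k-\|d_k\|\big|\le e_{k+1}\le\sum_{j>k}\|d_j\|\le2\theta_k\|d_k\|.$$

So $e_k/\|d_k\|\to1$, and $e_{k+1}/e_k=(1+o(1))\|d_{k+1}\|/\|d_k\|\le(1+o(1))\theta_k$. $\square$

**Theorem 3.3** (Quadratic rate). *Suppose $g$ is $C^2$ and $H_k=\nabla^2g(x_k)\succeq mI$ for all $k$. Suppose that, near a minimizer $x^\star$, $\nabla^2g\succeq mI$ and $\nabla^2g$ is Lipschitz with constant $L_2$. Then $x_k\to x^\star$, and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^\star\|}{\|x_k-x^\star\|^2}\le\frac{L_2}{2m}.$$

*Proof.* The convex function $f$ is strictly convex near $x^\star$, so it has no other minimizer. Since $\|H_k\|\le L_1$, Theorem 3.1 gives $x_k\to x^\star$ and $d_k\to0$. By (6), $\theta_k\le L_2\|d_k\|/(2m)$ for large $k$. Apply Lemma 3.2. $\square$

The main theorem does not depend on Theorem 3.3. Its hypothesis is the Dennis–Moré criterion [2]:

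$$\delta_k:=\frac{\|(H_k-\nabla^2g(x^\star))(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|}=\frac{\|(H_k-\nabla^2g(x^\star))d_k\|}{\|d_k\|}\to0. \tag{9}$$

**Theorem 3.4** (Superlinear rate). *Suppose $g$ is $C^2$ and (9) holds, where $x^\star$ is either (a) the only minimizer of $f$, or (b) a cluster point of $\{x_k\}$. Then $x^\star$ is a minimizer, $x_k\to x^\star$, $t_k=1$ for large $k$, and*

$$\frac{\|x_{k+1}-x^\star\|}{\|x_k-x^\star\|}\to0.$$

*Proof.* By (9), $\|H_kd_k\|\le(L_1+\delta_k)\|d_k\|$, so Theorem 3.1 applies. Thus $d_k\to0$, and $x^\star$ is a minimizer in both cases. By (6),

$$m\theta_k\le\delta_k+\max_{y\in[x_k,\,x_k+d_k]}\|\nabla^2g(y)-\nabla^2g(x^\star)\|. \tag{10}$$

In case (a), Theorem 3.1 also gives $x_k\to x^\star$. Then $\theta_k\to0$ by (10), and Lemma 3.2 completes the proof.

In case (b), the same conclusion follows once we show $x_k\to x^\star$. Put

$$V_k:=\|x_k-x^\star\|+\frac{\|d_k\|}{2\alpha},$$

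so that $\liminf V_k=0$. The segment in (10) lies within distance $V_k$ of $x^\star$. Hence there are $K$ and $\epsilon>0$ such that $\theta_k\le1-2\alpha$ whenever $k\ge K$ and $V_k\le\epsilon$. For such $k$, Lemma 2.2(ii) gives

$$V_{k+1}\le\|x_k-x^\star\|+\|d_k\|+\frac{1-2\alpha}{2\alpha}\|d_k\|=V_k.$$

Such a $k$ exists, so by induction $\{V_k\}$ is eventually nonincreasing. It therefore tends to zero. $\square$

Case (a) already contains [9, Theorem 3.8], since strong convexity near $x^\star$ makes the minimizer unique. Case (b) covers that theorem even when it is read without the strong convexity assumption of its section. One must then specify which minimizer is meant, and a limit is necessarily a cluster point.

## 4 Examples

The proofs of both rates are complete. This section explains the form of the statements. In each example $h=0$.

### 4.1 Unbounded Hessian approximations

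Theorem 3.2 of [9] asserts convergence to a minimizer under the assumptions of Section 2 alone. Take $g(x)=x^2/2$, $x_0=1$ and $H_k=(k+2)^2$. Whenever $H\ge1$,

$$f(x+d)-f(x)=\Delta+\tfrac12d^2\le\tfrac12\Delta,$$

so the unit step is accepted. Thus $x_{k+1}=(1-(k+2)^{-2})x_k$, which gives

$$x_k=\frac{k+2}{2(k+1)}\to\frac12.$$

The minimizer is $0$, so a further hypothesis, such as the bound in Theorem 3.1, is needed.

With that bound alone, we do not claim that $\{x_k\}$ converges when there are several minimizers. The objective values do converge to $f^\star$. To see this, fix a minimizer $x^\star$ and put $z_k=x_k+d_k$. By (3), $r_k(1)\in\partial f(z_k)$. Together with the convexity of $g$, this gives

$$f(x_k)+\Delta_k\le f(z_k)\le f^\star+(L_1+M)\|d_k\|\,\|z_k-x^\star\|.$$

By (8), $\Delta_k\to0$ and $\liminf\sqrt k\,\|d_k\|=0$. By (8) and the Cauchy–Schwarz inequality, $\|z_k-x^\star\|=O(\sqrt k)$. Hence the decreasing sequence $f(x_k)$ has limit $f^\star$.

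### 4.2 An oscillating quadratic quotient

In [9, Theorem 3.5], Q-quadratic convergence is displayed as $e_{k+1}/e_k^2\to c$. This must be read as a bound on the limit superior, because the limit need not exist. Define $g$ on $\mathbb R$ by $g(0)=g'(0)=0$ and

$$g''(x)=\max\big\{\tfrac12,\ \min\{1-2x,\ 1+4x\}\big\}.$$

Then $\frac12\le g''\le1$ and $g''$ is Lipschitz. Near $0$, Newton's method has $\theta=O(|x|)$, so it takes unit steps:

$$x^+=-\frac{x^2}{1-2x}\quad(x>0),\qquad x^+=\frac{2x^2}{1+4x}\quad(x<0).$$

For small $x_0\ne0$ the signs alternate, and $e_{k+1}/e_k^2$ has the two limit points $1$ and $2$.

### 4.3 A line of minimizers

Take $g(u,w)=u^2/2$ on $\mathbb R^2$, $x_0=(1,0)$ and $H_k=\frac{k+2}{k+1}I$. Unit steps are accepted as in Section 4.1, so $x_k=(1/(k+1)!,\,0)$ and $\delta_k=1/(k+1)$.

Theorem 3.4(b) applies at the origin, although the Hessian is singular and the minimizer is not isolated. Strong convexity and strong metric subregularity both fail here. Moreover, (9) holds at every minimizer $(0,w)$, so the criterion alone cannot identify the limit.

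## 5 Conclusion

For uniformly positive definite Hessian approximations and exact subproblem solves, the condition $\theta_k\le1-2\alpha$ ensures both that the unit step is accepted and that the next direction shrinks by the factor $\theta_k$ or better. As the iterates approach $x^\star$, the Dennis–Moré criterion gives $\theta_k\to0$, and an exact Lipschitz Hessian gives $\theta_k=O(\|d_k\|)$. The superlinear and quadratic rates of [9] then follow from the same geometric series.
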